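# Sharp Limits of Convex Approximation to Gaussian Mixtures with Hölder Mixing Densities on a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixture inference becomes convex when $m$ components are fixed and only their weights are fitted. Xu, Zhu and Zhang bound the resulting error by $\mathcal O(m^{-1/2})$ under a Hölder condition. We determine how far this bound can be improved for Gaussian components of known variance and $\alpha$-Hölder mixing densities on $[0,1]^d$, with $d$ and $0<\alpha\le1$ fixed. If the Hölder constant exceeds an explicit threshold, the best worst-case error of any $m$ fixed mixing distributions is $m^{-(\kappa+o(1))\log\log m}$. Here $\kappa=(d+2+\alpha)/(2d\gamma)$, and $\gamma$ is a Remez constant that we evaluate for $d=1$. For product grids the numerator of $\kappa$ drops to $3+\alpha$, so they are suboptimal whenever $d\ge2$. In the same setting, the number of fixed components or subsampled exemplars needed for a nearly parametric rate from $n$ observations is $n^{(1/(2\kappa)+o(1))/\log\log n}$.

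## 1 Introduction

A standard way to fit a mixture model is to choose a list of candidate components and maximize the likelihood over their weights. The problem is then convex, and its cost depends on the length $m$ of the list. Three lines of work bear on how long the list must be.

The first studies discretized likelihoods [7]. For Gaussian mixtures on the line, grids of about $\sqrt n\log n$ points [6] and $\sqrt n$ points [3] have been justified for $n$ observations. Further bounds, polynomial in the mesh, appear in [15, 17]. None of these results needs a mixing density. The method CAMS of Xu, Zhu and Zhang [21] does assume a density, imposes a Hölder condition of order $1/2$, and replaces the mixture integral by a Riemann sum. The error is bounded there by $\mathcal O(m^{-1/2})$, which leads to $m$ of order $n$. Its experiments place the components at the observations, as in [9].

The second line lets the components depend on the mixture being approximated. For compactly supported mixing distributions, moment matching then gives accuracy $n^{-1/2}$ with polylogarithmically many components [4, 16], and [10] finds the sharp order on the line. These components cannot be listed before the mixture is known.

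The third line concerns cubature with nonnegative weights on prescribed nodes. For the constant weight function on an interval, degree $k$ requires order $k^2$ equidistant nodes [18]. Scattered and random nodes are treated in [5, 11, 12, 14]. There the integration measure is given, whereas in mixture inference one set of nodes must serve a whole class of measures.

In this paper we find the best possible accuracy of a fixed list for Gaussian components under the Hölder condition of [21]. Suppose that the Hölder constant is large enough for a density to vanish on an open set. Then the required list is shorter than every power of $n$ and longer than every power of $\log n$. The lower bound covers every nonnegative basis, including step functions, splines and point masses. The upper bound matches its leading constant in the exponent. To our knowledge, neither bound was known.

Section 2 sets up the problem, Section 3 states the results, and Section 4 comments on their scope. All proofs are in the supplemental file after the references.

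## 2 Approximation to Mixture Models Using Fixed Components

Fix $d\ge1$, $\sigma>0$, $0<\alpha\le1$ and $K>0$. Let $\Theta=[0,1]^d$ and $\Theta^+=[-1,2]^d$. Let $g(x|\theta)$ be the density of $N(\theta,\sigma^2I_d)$, and write

$$G_\mu(x)=\int g(x|\theta)\,d\mu(\theta).$$

We identify a density with its measure. Let $\mathcal A$ be the class of probability densities $a$ on $\Theta$ such that

$$|a(\theta)-a(\theta')|\le K|\theta-\theta'|^\alpha\qquad(\theta,\theta'\in\Theta).$$

In [21] the condition is placed on $g(x|\theta)a(\theta)$, uniformly in $x$, with $\alpha=1/2$. For our $g$ and $\Theta$ this is the same condition up to the value of the constant.

### 2.1 The Approximation Error

A *dictionary* $\mathcal D$ of size $m$ consists of at most $m$ probability measures $\mu_j$ on $\mathbb R^d$. Uniform measures on the cells of a partition give step functions. Point masses at *nodes* $\theta_j$ give the model that CAMS fits. Define

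$$\operatorname{err}(a,\mathcal D)=\inf_{\mu\in\operatorname{conv}\mathcal D}\|G_\mu-G_a\|_\infty,\qquad E_m=\inf_{\mathcal D}\ \sup_{a\in\mathcal A}\ \operatorname{err}(a,\mathcal D).$$

Define $E_m^\square$ in the same way, allowing only point masses on a *product grid* $\Lambda_1\times\dots\times\Lambda_d$ with at most $m$ nodes. The spacing of the grid is arbitrary. We also use the Hellinger distance, given by $H^2(G,G')=\int(\sqrt G-\sqrt{G'})^2$.

### 2.2 The Remez Constant

The answer depends on how fast a polynomial can grow off the support of a density. Write $\|q\|_S=\sup_S|q|$, and let $S_a$ be the closure of $\{a>0\}$. Put

$$\gamma(a)=\sup_q\frac1{\deg q}\log\frac{\|q\|_\Theta}{\|q\|_{S_a}},\qquad\gamma=\sup_{a\in\mathcal A}\gamma(a),\qquad K_0=\Big(\int_\Theta|\theta|^\alpha d\theta\Big)^{-1},$$

where $q$ ranges over nonconstant real polynomials and degree means total degree.

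**Lemma 1.** *The constant $\gamma$ is finite, and it is positive if and only if $K>K_0$. If $d=1$ and $K>K_0=1+\alpha$, then*

$$\gamma=\operatorname{arccosh}\Big(\frac2\ell-1\Big),\qquad\ell=\Big(\frac{1+\alpha}K\Big)^{1/(1+\alpha)}.$$

For $K>K_0$ and $s\in\{1,d\}$, define

$$\kappa_s=\frac{s+2+\alpha}{2d\gamma}.$$

For example, $d=1$, $\alpha=1/2$ and $K=12$ give $\gamma=\operatorname{arccosh}7$ and $\kappa_1\approx0.66$.

## 3 Statistical Properties of the Fixed-Component Approximation

This section settles three questions.

1. How small can the error of $m$ fixed components be, and where should they be placed?
2. Is there one mixing density that is hard at infinitely many resolutions?
3. How many components does maximum likelihood need for a nearly parametric rate?

**Definition 1.** *A finite set $\Lambda\subset\mathbb R^d$ is exact of degree $k$ if, for every $a\in\mathcal A$, some probability measure on $\Lambda$ has the same moments as $a$ up to degree $k$.*

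We consider three designs with at most $m$ nodes. Each is assigned a value of $s$.

- **Lattice** ($s=1$): the set $\{0,1/M,\dots,1\}^d$, where $M+1=\lfloor m^{1/d}\rfloor$.
- **Scattered** ($s=d$): the lattice for $m/2$, together with $\lfloor m/2\rfloor$ uniform points of $\Theta$ drawn independently of each other and of the data.
- **Exemplars** ($s=d$): the first $m$ of the independent observations $x_1,\dots,x_n$ from $G_a$, where $a\in\mathcal A$.

None of the designs requires knowledge of $\alpha$ or $K$.

### 3.1 Upper and Lower Bounds for m

The first theorem counts the moments that $m$ nodes can match.

**Theorem 1.** *Let $K>K_0$.*

*(i) Take any of the three designs and $0<\lambda<2\kappa_s$. For large $m$, with probability at least $1-1/m$, the nodes in $\Theta^+$ are exact of degree $\lfloor\lambda\log m\rfloor$. For exemplars this holds uniformly in the sampling density $G_a$, $a\in\mathcal A$.*

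*(ii) If $\lambda>2\kappa_d$ and $m$ is large, no set of at most $m$ nodes is exact of degree $\lfloor\lambda\log m\rfloor$. For product grids this holds as soon as $\lambda>2\kappa_1$.*

Thus the number of nodes must be exponential in the degree. This leads to our main result.

**Theorem 2.** *If $K>K_0$, then as $m\to\infty$,*

$$E_m=m^{-(\kappa_d+o(1))\log\log m},\qquad E_m^\square=m^{-(\kappa_1+o(1))\log\log m}.$$

*If $K\le K_0$, then $E_m\le E_m^\square\le\exp(-m^c)$ for some $c>0$ and all large $m$. Both statements also hold with the Hellinger distance in place of the supremum norm.*

The lower bound comes from a small isolated cluster. Any $m$ nodes leave a hole of width about $h=m^{-1/d}$. A Hölder bump in the hole has mass about $h^{d+\alpha}$, and the nodes overshoot its variance by about $h^2$. The rest of the mixture can hide this defect in moments of low degree. A polynomial of degree $k$, however, can magnify the bump by about $e^{\gamma k}$ relative to the rest. The defect appears when $e^{\gamma k}h^{d+2+\alpha}$ reaches one, and Gaussian smoothing reduces it by about $k^{-k/2}$.

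A product grid leaves an entire slab empty, which replaces $h^{d+\alpha}$ by $h^{1+\alpha}$. As a result, when $K>K_0$, it needs $m^{(d+2+\alpha)/(3+\alpha)+o(1)}$ nodes to match $m$ scattered nodes.

### 3.2 A Single Hard Density

The worst density in Theorem 2 may change with $m$. The constant $\kappa_d$ remains optimal when the density is held fixed, as it is in [21].

**Theorem 3.** *Let $K>K_0$ and $\kappa>\kappa_d$. For every sequence of dictionaries $\mathcal D_m$ of size $m$, there is one $a\in\mathcal A$ such that*

$$\operatorname{err}(a,\mathcal D_m)\ge m^{-\kappa\log\log m}\quad\text{for infinitely many }m.$$

### 3.3 Convergence Rate

Let $\hat G$ maximize $\sum_{i=1}^n\log G_\mu(x_i)$ over probability measures $\mu$ on the nodes. This is the convex program of [9, 21].

**Theorem 4.** *Let $K>K_0$, and let $m=m_n\le n$ tend to infinity. Take any of the three designs, and fix $0<\kappa'<\kappa_s<\kappa''$.*

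*(i) With probability tending to one, uniformly in $a\in\mathcal A$,*

$$H^2(\hat G,G_a)\le m^{-2\kappa'\log\log m}+C\frac{(\log n)^{d+1}}n.$$

*(ii) There are $a_n\in\mathcal A$ such that, with probability tending to one under $G_{a_n}$, every mixture on the nodes is at distance at least $m^{-\kappa''\log\log m}$ from $G_{a_n}$. This holds in both distances.*

*In particular, let $m=n^{(\beta+o(1))/\log\log n}$. If $0<\beta<1/(2\kappa_s)$, the worst-case rate in probability is $n^{-\kappa_s\beta+o(1)}$ in both distances. If $\beta>1/(2\kappa_s)$, then for this $m$ and every larger $m\le n$, uniformly in $a\in\mathcal A$,*

$$\|\hat G-G_a\|_\infty=\mathcal O_p\big(n^{-1/2}(\log n)^{d+1/2}\big).$$

By Theorem 2, no fixed dictionary improves on the threshold $1/(2\kappa_d)$, however its weights are estimated. One gradient evaluation costs $\mathcal O(mn)$. In this setting, subsampling the exemplars therefore reduces that cost from order $n^2$ to $n^{1+o(1)}$ and keeps a nearly parametric rate.

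## 4 Last Comments

The results determine the leading constant in the exponent for fixed $d,\sigma,\alpha,K$. That constant does not depend on $\sigma$, although the $o(1)$ terms do. For $d\ge2$ we have only the variational definition of $\gamma$, but the ratio $\kappa_d/\kappa_1$ is explicit. For $K\le K_0$ we prove only an upper bound.

Theorem 4 concerns the exact maximizer, without the pruning step of [21]. Its logarithmic factor has not been optimized. The rate stated in [21] has no such factor, but its derivation applies fixed-dimensional likelihood asymptotics while $m$ grows with $n$. We do not rely on it.

---

# Supplemental File

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,\sigma,\alpha,K$. Cubes are axis-parallel, and $\mathcal P_k$ denotes the real polynomials of degree at most $k$, where $k\ge1$.

We use three classical inequalities [2]. Let $p\in\mathcal P_k$, and let $Q$ be a cube of side $r$.

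- **(P1), Markov:** $\|\partial_ip\|_Q\le2k^2r^{-1}\|p\|_Q$.
- **(P2), Nikolskii:** $\|p\|_Q\le Ck^{2d}r^{-d}\int_Q|p|$. Indeed, by (P1), $|p|\ge\|p\|_Q/2$ on a subcube of side $r/(4dk^2)$.
- **(P3), Chebyshev:** suppose $|p|\le M$ on a segment of length $r$. On the same line, within distance $u$ of the segment, $|p|\le MT_k(1+2u/r)\le Me^{2k\sqrt{u/r}}$. Here $T_k$ is the Chebyshev polynomial.

## The Remez constant

*Proof of Lemma 1.* Each $a\in\mathcal A$ has a point $\theta_0$ with $a(\theta_0)\ge1$. It is positive at points of $\Theta$ closer than $K^{-1/\alpha}$ to $\theta_0$. Applying (P3) to segments starting at $\theta_0$ gives $\gamma<\infty$.

For $t\in\Theta$ we have $\int_\Theta|\theta-t|^\alpha d\theta\le1/K_0$. This is because, for uniform $\theta$, the independent variables $|\theta_i-t_i|$ are stochastically dominated by $\theta_i$. If $a$ has two distinct zeros $t,t'$, then

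$$1\le K\int_\Theta\min(|\theta-t|,|\theta-t'|)^\alpha d\theta<K/K_0.$$

So $K\le K_0$ forces $S_a=\Theta$ for every $a$, and $\gamma=0$. If $K>K_0$, the density proportional to $(|\theta|-r)_+^\alpha$ belongs to $\mathcal A$ for small $r>0$. The polynomial $q=d-|\theta|^2$ then shows that $\gamma>0$.

Now let $d=1$ and $K>K_0$. If $a$ has no zero, then $\gamma(a)=0$. Otherwise each component of $\{a>0\}$ has a zero as an endpoint. If the components have lengths $l_i$, then

$$1\le\frac K{1+\alpha}\sum_il_i^{1+\alpha}\le\frac K{1+\alpha}\Big(\sum_il_i\Big)^{1+\alpha}.$$

Hence $S_a$ has measure at least $\ell$. Remez's inequality [2] states that any such set satisfies $\|q\|_{[0,1]}\le T_k(2/\ell-1)\|q\|_{S_a}$ for $q\in\mathcal P_k$. Equality holds for $a=K(\ell-\theta)_+^\alpha$ and $q=T_k(2\theta/\ell-1)$. The formula follows from $T_k(\cosh y)=\cosh ky$. □

## Exact sets of nodes

We need four lemmas for Theorem 1. The first passes from the support of a density to the density itself, at polynomial cost.

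**Lemma 2.** *For $a\in\mathcal A$ and $p\in\mathcal P_k$, we have $\|p\|_\Theta\le Ck^Ce^{\gamma k}\int|p|a$.*

*Proof.* Normalize $\int|p|a=1$. Put $\epsilon=k^{-2}$ and $\tau=c_0\epsilon^{d+1}$, where $c_0\le1/2$ is chosen below. A point with $a\ge\tau$ lies in a subcube of $\Theta$ of side $c\tau^{1/\alpha}$ on which $a\ge\tau/2$. By (P2),

$$|p|\le M:=Ck^C\quad\text{on }\{a\ge\tau\}.$$

We may assume that $Z=\{\theta\in\Theta:a(\theta)\le\tau\}$ is nonempty. Choose $\theta_0$ with $a(\theta_0)\ge1$, and set

$$\rho=\operatorname{dist}(\theta_0,Z),\qquad Z'=\{\theta\in Z:|\theta-\theta_0|\ge\rho+\epsilon\}.$$

Then $(2K)^{-1/\alpha}\le\rho\le\sqrt d$. For $\theta\in Z\setminus Z'$, the initial piece of length $\rho$ of the segment from $\theta_0$ to $\theta$ lies in $\{a\ge\tau\}$. By (P3), $|p(\theta)|\le Me^{2/\sqrt\rho}$. Thus $|p|\le CM$ on $\Theta\setminus Z'$, and we may assume that $Z'$ is nonempty.

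Since $a\le\tau+K\operatorname{dist}(\cdot,Z)^\alpha$, we have $K\int_\Theta\operatorname{dist}(\cdot,Z)^\alpha\ge1-\tau$. The points of $\Theta$ within $\epsilon/3$ of $\theta_0$ have volume at least $c\epsilon^d$. Their distance to $Z$ is at most $\rho+\epsilon/3$, and their distance to $Z'$ is at least $\rho+2\epsilon/3$. At all other points, replacing $Z$ by $Z'$ cannot decrease the distance. Therefore

$$K\int_\Theta\operatorname{dist}(\cdot,Z')^\alpha\ge1-\tau+c_1\epsilon^{d+1},$$

where $c_1>0$ does not depend on $c_0$. Take $c_0\le c_1$. The density proportional to $\operatorname{dist}(\cdot,Z')^\alpha$ then belongs to $\mathcal A$, and its support is the closure of $\Theta\setminus Z'$. The definition of $\gamma$ gives $\|p\|_\Theta\le CMe^{\gamma k}$. □

**Definition 2.** *A finite set $\Lambda\subset\Theta^+$ is a $(k,h,v)$-net if:*

*(N1) every $\theta\in\Theta$ is a convex combination of nodes $\theta_j\in\Lambda$ with $|\theta_j-\theta|_\infty\le h$;*

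*(N2) whenever $p\in\mathcal P_k$ is nonnegative on $\Lambda$, the set $\Theta\cap\{p<0\}$ has volume at most $v$.*

Both properties survive adding nodes or lowering $k$. The next proof uses the classical duality between positive cubature and nonnegative polynomials; compare [11, 18].

**Lemma 3.** *There is a constant $C_1$ such that a $(k,h,v)$-net is exact of degree $k$ whenever*

$$C_1k^{d+2}h\le1\qquad\text{and}\qquad C_1k^{C_1}e^{\gamma k}\,v\,h^{2+\alpha}\le1.\tag{1}$$

*Proof.* By Farkas' lemma, it suffices to show that $\int pa\ge0$ for every $a\in\mathcal A$ and every $p\in\mathcal P_k$ that is nonnegative on $\Lambda$. The resulting weights sum to one because $\mathcal P_k$ contains the constants. Normalize $\int|p|a=1$, and write $p_-=\max(-p,0)$.

Let $Q\subset\Theta$ be a cube of side $r\ge k^2h$. Apply (P1) twice, and then (P3) in each coordinate. All second derivatives of $p$ are then bounded by $Ck^4r^{-2}\|p\|_Q$ within $\ell^\infty$-distance $h$ of $Q$. Expand $p$ about $\theta\in Q$ and average over the nodes given by (N1). The linear term cancels and the average is nonnegative, so

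$$p_-(\theta)\le Ck^4(h/r)^2\|p\|_Q.\tag{2}$$

Set $r=Lk^{d+2}h$ for a constant $L\ge1$, and put $\tau=2K(\sqrt d\,r)^\alpha$. We will take $C_1\ge L$, so that $r\le1$.

First suppose that $a(\theta)\ge\tau$. Choose a cube $Q\subset\Theta$ of side $r$ containing $\theta$. Then $a\ge a(\theta)/2$ on $Q$, so (2) and (P2) give

$$p_-(\theta)a(\theta)\le CL^{-2}r^{-d}\int_{u\in\Theta,\ |u-\theta|_\infty\le r}|p(u)|a(u)\,du.$$

By Fubini's theorem, $\int_{\{a\ge\tau\}}p_-a\le CL^{-2}$. Fix $L$ so that this is at most $1/4$.

On $\{a<\tau\}$, use (2) with the whole cube $\Theta$, followed by (N2) and Lemma 2:

$$\int_{\{a<\tau\}}p_-a\le\tau v\cdot Ck^4h^2\|p\|_\Theta\le Ck^Ce^{\gamma k}vh^{2+\alpha}.$$

This is at most $1/4$ if $C_1$ is large. Hence $\int pa=1-2\int p_-a\ge0$. □

The random case below uses the $\epsilon$-net theorem, which was applied to the approximation of convex bodies in [13].

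**Lemma 4.** *(i) The lattice with spacing $1/M$ is a $(k,1/M,d(k+1)/M)$-net.*

*(ii) Let $k=\lceil\log^2m\rceil$, with $m$ large. For the scattered and exemplar designs, with probability at least $1-1/m$, the nodes in $\Theta^+$ form a $(k,h,v)$-net with $h=m^{-1/d+o(1)}$ and $v=m^{-1+o(1)}$. These bounds are deterministic and do not depend on $a$.*

*Proof.* (i) Property (N1) is immediate. The set $\{p<0\}$ meets every axis-parallel line in at most $k+1$ intervals. The length of an interval in $[0,1]$ exceeds its mass under the uniform distribution on $\{1/M,\dots,1\}$ by at most $1/M$. Replace Lebesgue measure by this distribution one coordinate at a time. The final measure of $\{p<0\}$ is zero, which proves (N2).

(ii) The $\epsilon$-net theorem [1] concerns a class of sets of VC dimension at most $V$ and a sample of $m\ge8/\epsilon$ independent points. It says that the sample meets every set of probability greater than $\epsilon$, except on an event of probability at most $2(2m+1)^V2^{-\epsilon m/2}$.

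The sets $\Theta^+\cap\{p<0\}$, $p\in\mathcal P_k$, have VC dimension at most $V=\dim\mathcal P_k\le(k+1)^d$. Take $\epsilon=CV\log m/m$. For a large $C$ the exceptional probability is at most $1/m$, with either $m$ or $\lfloor m/2\rfloor$ points. In both designs the sampling density is bounded below on $\Theta$, so (N2) holds with $v=C\epsilon$.

In the scattered design, the lattice supplies (N1). For exemplars, $G_a\ge c$ on all of $\Theta^+$. Our class contains the open balls in $\Theta^+$, so every cube in $\Theta^+$ of side $h=C\epsilon^{1/d}$ contains a node. Given $\theta\in\Theta$, pick a node from each of the $2^d$ cubes of side $h$ with vertex $\theta$. No hyperplane strictly separates $\theta$ from points in all these orthants. This proves (N1). □

We now construct the hard densities. The separating polynomial is a square times one quadratic factor, a classical device for locating cubature nodes; see, for example, [8].

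Fix $a_0\in\mathcal A$ and $0<\gamma'<\gamma(a_0)$. In every use of this construction, constants and $o(1)$ terms may also depend on $a_0$ and $\gamma'$. There are $\gamma''>\gamma'$, a polynomial $q$ of degree $D\ge1$, and a closed cube $Q\subset\Theta$ of side $r>0$ such that

$$|q|\le1\ \text{ on }S_{a_0},\qquad|q|\ge e^{\gamma''D}\ \text{ on }Q.$$

In particular, $Q$ is disjoint from $S_{a_0}$. Let $Q'$ be the concentric cube of side $r/2$. Let $J$ be a set of $s\in\{1,d\}$ coordinates, and write $\theta_J$ for the projection of $\theta$ onto them. Set

$$h=\frac{m^{-1/d}}{\log m},\qquad N=\Big\lceil\frac{(s+2+\alpha)\log(1/h)}{2D\gamma'}\Big\rceil.$$

For $t\in Q'$, define

$$B_t=\{\theta\in Q:|\theta_J-t_J|_\infty\le h\},\qquad\phi_t=K\operatorname{dist}(\cdot,\mathbb R^d\setminus B_t)^\alpha,$$

$$a_t=\Big(1-\int\phi_t\Big)a_0+\phi_t,\qquad p_t(\theta)=q(\theta)^{2N}\big(|\theta_J-t_J|^2-2dh^2\big).$$

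**Lemma 5.** *For large $m$, uniformly in $t\in Q'$:*

*(i) $a_t\in\mathcal A$, $\|a_t-a_0\|_\infty\le Ch^\alpha$, and $\int p_ta_t\le-1$.*

*(ii) The polynomial $p_t$ has degree*

$$k=2ND+2=\Big(\frac{s+2+\alpha}{d\gamma'}+o(1)\Big)\log m,$$

*and the absolute values of its coefficients sum to at most $C^k$.*

*(iii) If $s=d$, then $\gamma(a_t)>\gamma'$.*

*(iv) Given at most $m^{s/d}$ points of $\mathbb R^J$, one can choose $t\in Q'$ with $t_J$ at distance at least $\sqrt{2d}\,h$ from all of them.*

*Proof.* (i) We have $\phi_t\le Kh^\alpha$ and $\int\phi_t\ge ch^{s+\alpha}$. The two summands of $a_t$ are nonnegative and have disjoint supports. So $a_t$ is their maximum, and it inherits their Hölder constant $K$. It has integral one and is within $Ch^\alpha$ of $a_0$.

On $S_{a_0}$ we have $p_t\le d$, and on $B_t$ we have $p_t\le-dh^2e^{2ND\gamma''}$. Hence

$$\int p_ta_t\le d-c\,h^{(s+2+\alpha)(1-\gamma''/\gamma')}\longrightarrow-\infty.$$

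(ii) The degree follows from the definitions. The coefficient bound holds because the $\ell^1$ norm of the coefficients is submultiplicative.

(iii) Fix an integer $L$ with $(r/2)e^{\gamma''DL}>e^{\gamma'(DL+1)}$, and put $\tilde q=q^L\cdot(\theta_1-t_1)$, where the subscript denotes the first coordinate. Then $|\tilde q|\le1$ on $S_{a_0}$. On $B_t$ we have $|\tilde q|\le h\|q\|_\Theta^L\le1$ for large $m$. Some point of $Q$ has $|\theta_1-t_1|\ge r/2$, and there $|\tilde q|>e^{\gamma'\deg\tilde q}$.

(iv) The excluded balls have total $s$-dimensional volume $\mathcal O(m^{s/d}h^s)=o(1)$. □

*Proof of Theorem 1.* (i) Let $k=\lfloor\lambda\log m\rfloor$. By Lemma 4, each design gives, with the stated probability, a $(k,h,v)$-net with

$$h=m^{-1/d+o(1)},\qquad vh^{2+\alpha}=m^{-(s+2+\alpha)/d+o(1)}=m^{-2\gamma\kappa_s+o(1)}.$$

Since $e^{\gamma k}\le m^{\gamma\lambda}$ and $\lambda<2\kappa_s$, condition (1) holds for large $m$.

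(ii) Take $s=d$ for general nodes and $s=1$ for a product grid. Choose $0<\gamma'<\gamma$ with $(s+2+\alpha)/(d\gamma')<\lambda$, and then $a_0$ with $\gamma(a_0)>\gamma'$. For a product grid, let $J=\{i\}$, where $|\Lambda_i|\le m^{1/d}$.

In both cases the nodes have at most $m^{s/d}$ distinct projections to $\mathbb R^J$. Lemma 5(iv) gives a $t$ for which $p_t\ge0$ at every node. But $\int p_ta_t<0$ and $\deg p_t\le\lfloor\lambda\log m\rfloor$, so the nodes are not exact of that degree. □

## From moments to mixtures

We first compare the two distances. For probability measures $\mu,\mu'$ on $\mathbb R^d$,

$$H(G_\mu,G_{\mu'})\le\eta\le2\quad\Longrightarrow\quad\|G_\mu-G_{\mu'}\|_\infty\le C\eta\log^{d/2}(4/\eta).\tag{3}$$

Indeed, the $L^1$ distance is at most $2\eta$. The Fourier transform of the difference is therefore bounded by $2\min(\eta,e^{-\sigma^2|\xi|^2/2})$, and integrating this bound gives (3).

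Let $\psi_\nu$, $\nu\in\mathbb N_0^d$, be the Hermite polynomials orthonormal for $N(0,I_d)$. Put $e_\nu(x)=g(x|0)\psi_\nu(x/\sigma)$, so that $\|e_\nu\|_1\le1$. For a probability measure $\mu$ on $[-R,R]^d$, the Hermite generating function gives

$$G_\mu=\sum_\nu c_\nu(\mu)e_\nu,\qquad c_\nu(\mu)=\int\frac{(\theta/\sigma)^\nu}{\sqrt{\nu!}}\,d\mu,\qquad|c_\nu(\mu)|\le\bar c_\nu:=\frac{(R/\sigma)^{|\nu|}}{\sqrt{\nu!}}.$$

We have $\sum_\nu z^{|\nu|}\bar c_\nu^2=e^{zdR^2/\sigma^2}$. By the Cauchy–Schwarz inequality,

$$\sum_{|\nu|>k}\bar c_\nu\le Ck^dz^{-k/2}e^{zdR^2/(2\sigma^2)}\qquad(z\ge2).\tag{4}$$

The next lemma is the standard moment comparison [10, 20], written in dimension $d$.

**Lemma 6.** *If probability measures $\mu,\mu'$ on $\Theta^+$ have the same moments up to degree $k\ge2$, then*

$$H^2(G_\mu,G_{\mu'})\le\int\frac{(G_\mu-G_{\mu'})^2}{G_\mu}\le(C/k)^k.$$

*Proof.* The first inequality holds pointwise for the integrands. Translate the common mean to zero, so that both measures live on $[-3,3]^d$. Jensen's inequality gives $G_\mu\ge c\,g(\cdot|0)$. By orthonormality, the integral is at most $C\sum_{|\nu|>k}\bar c_\nu^2$. Now use (4) with $R=3$ and $z=k$. □

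For the converse we must allow mixing measures with arbitrary tails. Write $\mu^T$ for the restriction of $\mu$ to $\{|\theta|\le T\}$, without renormalization.

**Lemma 7.** *Fix $A\ge1$, and let $T=\sqrt k\log k$. Suppose that the absolute values of the coefficients of $p\in\mathcal P_k$ sum to at most $A^k$. If $a\in\mathcal A$ and a probability measure $\mu$ satisfy $\int p\,d\mu^T-\int pa\ge1$, then*

$$\|G_\mu-G_a\|_\infty\ge k^{-(1/2+o(1))k}$$

*as $k\to\infty$, uniformly in $p$, $a$ and $\mu$.*

*Proof.* Constants may depend on $A$. Put $\eta=\|G_\mu-G_a\|_\infty$. By comparison with $G_a$, the density $G_\mu$ gives the ball $\{|x|\le T/2\}$ mass at least $1-CT^d\eta-Ce^{-cT^2}$. A component with $|\theta|>T$ gives this ball mass at most $1/2$. Hence $\mu(|\theta|>T)\le C(T^d\eta+e^{-cT^2})$, and so

$$\|G_{\mu^T}-G_a\|_\infty\le C\big(T^d\eta+e^{-cT^2}\big).\tag{5}$$

Let $Y,Y'$ be independent $N(0,I_d)$ vectors, and define the real polynomial $P(x)=\mathbb E\,p(x+\mathrm i\sigma Y)$. Every nonconstant monomial in $Y'+\mathrm iY$ has mean zero. Therefore $\int P(x)g(x|\theta)\,dx=p(\theta)$, and

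$$1\le\int P\,(G_{\mu^T}-G_a).$$

Gaussian moment bounds give $|P(x)|\le\big(C(|x|+\sqrt k)\big)^k$. On $\{|x|\le2T\}$ we combine this with (5). For the remaining region, note that the Cauchy–Schwarz inequality gives, for $|\theta|\le T$,

$$\int_{|x|>2T}|P(x)|g(x|\theta)\,dx\le\mathbb E\big[|P(\theta+\sigma Y)|\,\mathbf 1\{\sigma|Y|>T\}\big]\le(CT)^ke^{-cT^2}.$$

Altogether, $1\le(CT)^{k+2d}(\eta+e^{-cT^2})$. Since $(CT)^{k+2d}=k^{(1/2+o(1))k}$ and $T^2=k\log^2k$, the lemma follows. □

*Proof of Theorem 2.* By (3), it suffices to prove the upper bounds in Hellinger distance and the lower bounds in the supremum norm.

*Upper bounds.* Let $K>K_0$ and $0<\lambda<2\kappa_s$. Use the lattice for $s=1$, and a successful realization of the scattered design for $s=d$. Theorem 1(i) and Lemma 6 bound the error by $m^{-(\lambda/2+o(1))\log\log m}$, uniformly in $a$. Let $\lambda\uparrow2\kappa_s$.

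If $K\le K_0$, then $\gamma=0$. By Lemma 4(i), the lattice satisfies (1) with $k=\lfloor m^c\rfloor$ for a small $c>0$. Lemma 6 gives the claim.

*Lower bounds.* Fix $0<\gamma'<\gamma$ and $a_0$ with $\gamma(a_0)>\gamma'$. Use the construction of Lemma 5 with $s=d$. Note that $N$, $k$ and $T=\sqrt k\log k$ do not depend on $t$.

Let $\mathcal D=\{\mu_j\}$ be any dictionary of size $m$. Put $M_j=\int q^{2N}d\mu_j^T$. When $M_j>0$, define the barycenter

$$z_j=M_j^{-1}\int\theta\,q(\theta)^{2N}d\mu_j^T(\theta).$$

By Lemma 5(iv), some $t\in Q'$ has distance at least $\sqrt{2d}\,h$ from every $z_j$. Jensen's inequality gives

$$\int p_t\,d\mu_j^T\ge M_j\big(|z_j-t|^2-2dh^2\big)\ge0.$$

If $M_j=0$, the integral vanishes. Thus $\int p_t\,d\mu^T\ge0$ for every $\mu\in\operatorname{conv}\mathcal D$, while $\int p_ta_t\le-1$. For a product grid, the same holds with $s=1$ and the choice of $J$ and $t$ in the proof of Theorem 1(ii). In both cases, Lemmas 5 and 7 give

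$$\operatorname{err}(a_t,\mathcal D)\ge\exp\Big\{-\Big(\frac{s+2+\alpha}{2d\gamma'}+o(1)\Big)\log m\,\log\log m\Big\},\tag{6}$$

uniformly in $\mathcal D$. Let $\gamma'\uparrow\gamma$. □

*Proof of Theorem 3.* Choose $0<\gamma'<\gamma$ with $(d+2+\alpha)/(2d\gamma')<\kappa$, and write $\epsilon_m=m^{-\kappa\log\log m}$. Start from $a^{(0)}\in\mathcal A$ with $\gamma(a^{(0)})>\gamma'$.

Suppose that $a^{(i)}$ has been chosen with $\gamma(a^{(i)})>\gamma'$. Apply the construction to $a^{(i)}$ with $s=d$. By Lemma 5 and (6), for every sufficiently large $m_{i+1}$ there is $a^{(i+1)}\in\mathcal A$ with

$$\gamma(a^{(i+1)})>\gamma',\qquad\operatorname{err}(a^{(i+1)},\mathcal D_{m_{i+1}})\ge2\epsilon_{m_{i+1}}.$$

For $i\ge1$, Lemma 5(i) lets us take $m_{i+1}>m_i$ so large that also

$$\|a^{(i+1)}-a^{(i)}\|_\infty\le2^{-i}\min_{1\le j\le i}\epsilon_{m_j}.$$

The sequence converges uniformly to some $a\in\mathcal A$. For each $j\ge1$ we have $\|G_a-G_{a^{(j)}}\|_\infty\le\|a-a^{(j)}\|_\infty\le\epsilon_{m_j}$. Therefore $\operatorname{err}(a,\mathcal D_{m_j})\ge\epsilon_{m_j}$. □

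## The maximum likelihood estimator

*Proof of Theorem 4.* (i) All probability bounds below are uniform in $a$. Put $\delta=m^{-\kappa'\log\log m}$.

*A lower bound for the likelihood.* Apply Theorem 1(i) with $2\kappa'<\lambda<2\kappa_s$, followed by Lemma 6 and (3). With probability $1-o(1)$, some probability measure $\mu$ on the nodes satisfies

$$\int\frac{(G_\mu-G_a)^2}{G_\mu}\le\delta^2,\qquad\|G_\mu-G_a\|_\infty\le\delta.$$

We take the moment-matching weights of least Euclidean norm on the nodes in $\Theta^+$. Then $\mu$ depends only on $a$ and the nodes.

With probability $1-o(1)$, all $i\le m$ satisfy $|x_i|\le C\sqrt{\log m}$, and hence $G_a(x_i)\ge m^{-C}$. On this event, for large $m$,

$$\prod_{i\le m}\frac{G_\mu(x_i)}{G_a(x_i)}\ge(1-m^C\delta)^m\ge\frac12.$$

The remaining observations are independent of the nodes. Given the nodes, the expectation of $\prod_{i>m}G_a(x_i)/G_\mu(x_i)$ is at most $(1+\delta^2)^{n-m}\le e^{n\delta^2}$. By Markov's inequality and the maximality of $\hat G$, with probability $1-o(1)$,

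$$\prod_{i=1}^n\frac{\hat G(x_i)}{G_a(x_i)}\ge e^{-u},\qquad u=n\delta^2+\log n.\tag{7}$$

*Excluding distant mixtures.* We follow the bracketing argument of [19]. With probability $1-o(1)$, all nodes lie in $[-R,R]^d$, where $R=C\sqrt{\log n}$. For this $R$, every $\bar c_\nu$ is at most $n^C$. By (4) with $z=2$, some $k=\mathcal O(\log n)$ has $\sum_{|\nu|>k}\bar c_\nu\le n^{-3}$.

Group all probability measures on $[-R,R]^d$ by rounding their coefficients $c_\nu$, $|\nu|\le k$, down to multiples of $n^{-3}$. There are at most $\exp(C(\log n)^{d+1})$ groups. Two mixtures in one group differ pointwise by at most

$$W=n^{-3}\sum_{|\nu|\le k}|e_\nu|+2\sum_{|\nu|>k}\bar c_\nu|e_\nu|,$$

and $\int W\le n^{-2}$ for large $n$.

From each group that contains a mixture at Hellinger distance at least $\epsilon$ from $G_a$, select one such mixture $F$. Then

$$\int\sqrt{(F+W)G_a}\le\int\sqrt{FG_a}+\Big(\int W\Big)^{1/2}\le1-\frac{\epsilon^2}2+\frac1n.$$

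If any member of the group satisfies (7) in place of $\hat G$, then so does $F+W$. By Markov's inequality for the square root of the likelihood ratio, this has probability at most $\exp(u/2+1-n\epsilon^2/2)$. Take

$$\epsilon^2=\delta^2+C'(\log n)^{d+1}/n$$

with $C'$ large. The union bound over the groups tends to zero, which proves (i).

(ii) Choose $0<\gamma'<\gamma$ with $(s+2+\alpha)/(2d\gamma')<\kappa''$, and $a_0$ with $\gamma(a_0)>\gamma'$. For the lattice, the claim in the supremum norm is (6).

For the other designs take $s=d$. By Lemma 5(iv), fix $t\in Q'$ at distance at least $\sqrt{2d}\,h$ from all deterministic nodes, and let $a_n=a_t$. Each random node has density at most $\max(1,(2\pi\sigma^2)^{-d/2})$. The probability that any of them falls within $\sqrt{2d}\,h$ of $t$ is therefore $\mathcal O(mh^d)=o(1)$. Off that event, $p_t\ge0$ at every node, so (6) holds again. In all three cases, (3) transfers the bound to the Hellinger distance.

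Finally, let $m=n^{(\beta+o(1))/\log\log n}$ with $\beta>0$. Then $\log m\,\log\log m=(\beta+o(1))\log n$. If $\kappa_s\beta<1/2$, let $\kappa'$ and $\kappa''$ tend to $\kappa_s$ in (i) and (ii), and use (3). If $\kappa_s\beta>1/2$, choose $\kappa'$ with $\kappa'\beta>1/2$. The first term in (i) is then $o(1/n)$, for this $m$ and every larger one, and (3) gives the stated rate. □
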